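# The Price of Causality in Satellite-Assisted Federated Learning: Tight Latency Bounds for Data Offloading on Fixed Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The space-air-ground federated learning scheme of Han et al. moves training data in every round so as to minimize that round's latency. Data stays where it is put, so each move also affects later rounds. We determine how close a causal offloading policy can come to the total latency of a schedule that knows the future. We assume divisible data and a fixed tree with constant, symmetric link rates and constant air and ground speeds, so that only the space layer varies. For every such network, the optimal asymptotic competitive ratio is $\Theta(1+\min\{\chi,\mu\})$, with absolute constants. Here $\chi$ solves an explicit equation in the rates and speeds, and $\mu$ bounds the possible speedup over a static placement. The upper bound is deterministic and allows nonconvex satellite latencies, such as those caused by handover. The lower bound holds for randomized policies and a satellite with only two speeds. We give two examples with $K$ ground devices, exponentially spread link rates, a high peak satellite speed and negligible fixed overhead per round. In the first, every causal policy loses a factor $\Omega(K)$. In the second, the per-round optimizer of Han et al. loses a factor $\Omega(K)$, while our policy loses only a constant.

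## I. Introduction

Federated learning (FL) in a remote region can use satellites and aerial platforms as computers as well as relays. Han et al. [1] develop this idea for space-air-ground integrated networks (SAGINs). Ground devices keep their sensitive samples, and the other samples move among the three layers as satellites of different speeds pass overhead. In each round, an optimizer chooses the transfers that minimize the latency of that round.

### A. Motivation and Key Questions

The user of such a system waits for the sum of the round latencies. This sum depends on earlier decisions. Samples sent over a weak link while the satellite is slow must later be brought back, or else delay the rounds in which it is fast.

This raises three questions. First, how much can per-round optimization lose? Second, how much of the loss can be avoided by a *causal* policy, one that knows the present but not the future? Third, which features of the network decide the answer?

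When only the space layer varies, one might expect the problem to be essentially one-dimensional and a constant loss to be attainable. We show that this is false. A schedule that knows the future can drain many links in the background while it waits for a different link. A causal policy does not know which links to drain.

### B. Main Contributions

We work with divisible data on a fixed tree, with constant symmetric link rates and constant speeds below the space layer. Our latency model agrees with that of [1] up to a constant factor, and competitive ratios allow an additive constant.

- **A characterization for every network.** The optimal ratio lies between $\min\{\chi,\mu\}/320$ and $\max\{1,\min\{51\chi,\mu\}\}$ (Theorem 1). The index $\chi$ depends only on the tree, its rates and its speeds. The parameter $\mu$ accounts for sensitive data, model uploads and the peak satellite speed.

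- **A linear lower bound from a two-speed satellite.** On a network with $K$ devices, exponentially spread rates and speeds, and $\mu\ge K$, every causal policy has ratio $\Omega(K)$. For each $w$, there is such a network on which this persists with $w$ rounds of lookahead (Theorem 2). The order $K$ is the largest possible for these networks.

- **An avoidable linear loss.** On a network with $K$ identical processors, geometrically decreasing link rates, no fixed overhead and a high peak satellite speed, the optimizer of [1] has ratio $\Omega(K)$. Our policy has constant ratio there (Theorem 3).

### C. Related Works

**Offloading in satellite-assisted FL:** Besides [1], offloaded fractions are optimized in [2], [3], and data redistribution is optimized jointly with training in [4]. We know of no competitive analysis of repeated offloading in this literature.

**Chasing convex functions:** With linear satellite latencies and finite link rates, our problem on $n$ nodes is, up to a factor of two, an instance of convex function chasing in $\ell_\infty^n$. The coordinates are the scaled subtree loads. Sellke's algorithm is $(n+1)$-competitive for chasing [5]. Linear lower bounds are known for $\ell_\infty$ [6] and, recently, for every norm [7], and dimension-free bounds hold under growth or conditioning assumptions [8], [9].

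Our upper bound depends on the network rather than the dimension, is never worse than $O(n)$, and does not need convexity. Our lower bound gives a linear ratio in $\ell_\infty$ with only two fixed convex functions, whereas [6], [7] use families of requests that grow with the dimension. The closest precedent we know is due to Bubeck and Rabani [10], who study task systems with two requests on finite metrics. For example, they obtain a randomized ratio logarithmic in the number of points of a uniform metric.

**Rent-or-buy problems:** Drawing a random duration that makes all options equally costly is the classical ski-rental argument [11]. Multiple time scales appear in the parking permit problem [12] and in right-sizing heterogeneous data centers [13]. Costs add across resources in those problems, whereas our links and processors work in parallel.

Our policy borrows the balancing of movement against service from [9], [14]. It also uses multiplicative-plus-additive updates with an entropy potential, as in [15]. The rates in Section III are the max-min fair flows that go back to Megiddo [16].

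Section II gives the model and Section III defines $\chi$. Section IV presents the policy, Section V the main theorem, and Section VI the examples. Section VII concludes, and the proofs are in the Appendix.

## II. Problem Setup

The space layer is the root of a tree whose other nodes form a set $V$ of size $n$. In [1], these are the air nodes and the ground devices below them. Theorem 1 holds for trees of any depth.

Node $v$ processes $s_v>0$ samples per second, and $S=\sum_v s_v$. The link to its parent carries $z_v\in(0,\infty]$ samples per second in either direction. We write $T_v$ for the subtree rooted at $v$. For a vector $x$, put $x(A)=\sum_{v\in A}x_v$ and $|x|=x(V)$.

There is a divisible amount $D>0$ of non-sensitive data. A *placement* is a vector $x\in\mathbb R_{\ge0}^V$ with $|x|\le D$, and the space layer holds the remaining $D-|x|$. The computation time of a placement and the transfer time of a change $\Delta$ are
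$$h(x)=\max_v \frac{x_v}{s_v},\qquad \|\Delta\|=\max_v\frac{|\Delta(T_v)|}{z_v}.$$
Transfers on different links may go in different directions in the same round. The *fixed overhead* $\tau\ge0$ is the largest time that a node needs to process its sensitive samples and have its model uploaded to the root.

In round $r$, the space layer needs time $g_r(y)$ to process $y$ samples.

**Assumption 1.** Each $g_r:[0,D]\to[0,\infty]$ is nondecreasing and left-continuous, with $g_r(0)=0$ and $g_r(y)\ge y/F$. Here $F\in(0,\infty)$ is the peak satellite speed.

Jumps are allowed, so $g_r$ can describe a chain of satellites with different speeds and handover delays, as in [1, Sec. III-C].

Given an initial placement $x^0$, the latency of round $r\ge1$ is
$$t_r=\max\big\{\tau,\ g_r(D-|x^r|),\ h(x^r),\ \|x^r-x^{r-1}\|\big\}. \tag{1}$$

**Remark 1.** Each term of (1) is a lower bound on the duration of the round. Conversely, a SAGIN can complete the round within $6t_r$, by performing at most four store-and-forward hops and then computing and uploading. The expressions displayed in [1, Sec. IV] also lie between $t_r$ and $6t_r$. Our bounds therefore transfer to these latencies with a loss of at most $6$. Similarly, letting link rates vary within $[z_v,\kappa z_v]$, by round or by direction, costs at most a factor $\kappa$.

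A causal policy chooses $x^r$ from $g_1,\dots,g_r$, without knowing the number of rounds. Let $\mathrm{ALG}$ be its total latency, and let $\mathrm{OPT}$ be the infimum of the total latency over all schedules. A policy is *$c$-competitive* if
$$\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+C$$
for every sequence satisfying Assumption 1, where $C$ does not depend on the sequence. We write $\mathrm{CR}$ for the infimum of $c$ over all causal policies, including randomized ones. We compare schedules over the same rounds and do not model the effect of a placement on the learning error.

## III. Methodology Overview

Two parameters determine $\mathrm{CR}$.

### A. The Room for Adaptation

Every round lasts at least $\max\{\tau,D/(S+F)\}$. The static placement $x_v=Ds_v/S$ needs $\max\{\tau,D/S\}$ per round once it has been reached. It is therefore $\max\{1,\mu\}$-competitive, where
$$\mu=\min\Big\{\frac{D}{S\tau},\ 1+\frac FS\Big\} \tag{2}$$
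and the first term is $\infty$ if $\tau=0$.

### B. Fair Transfer Rates

Raise a level $\ell$ from $0$ to $1$, giving each unfrozen node $v$ the rate $\ell s_v$. When the total rate in a subtree $T_v$ reaches $z_v$, freeze all its unfrozen nodes. At level $1$, freeze the rest. Let $\rho_v\in(0,1]$ be the level at which $v$ is frozen, and put
$$b_v=\rho_vs_v,\qquad \|\Delta\|_b=\max_v|\Delta_v|/b_v.$$
Since $b(T_v)\le z_v$ and $b_v\le s_v$,
$$\|\Delta\|\le\|\Delta\|_b,\qquad \max_v|\Delta_v|/s_v\le\|\Delta\|_b. \tag{3}$$

Let $A_\ell=\{v:\rho_v\le\ell\}$. For $\ell<1$, this set is a disjoint union of subtrees $T_v$ with $b(T_v)=z_v$. Hence
$$|\Delta(A_\ell)|\le b(A_\ell)\,\|\Delta\|\qquad(\ell<1). \tag{4}$$

### C. The Index of a Network

Order the nodes by nonincreasing $\rho_v$, and lay them out on $(0,S]$ as consecutive intervals $J_v$ of length $s_v$. Put $\rho(\sigma)=\rho_v$ for $\sigma\in J_v$, so that well-connected computing power comes first. Define
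$$B(\sigma)=\int_\sigma^S\rho(\sigma')\,d\sigma',\qquad B_0=B(0),$$
$$I(\beta)=\int_0^S\frac{\rho(\sigma)}{B(\sigma/\beta)}\,d\sigma\qquad(\beta>1). \tag{5}$$
The function $I$ is continuous and decreases from $\infty$ to $1$. The *index* $\chi>1$ is the unique solution of
$$I(\chi)=\chi. \tag{6}$$
By monotonicity, $\chi$ lies between $\beta$ and $I(\beta)$ for every $\beta>1$.

To interpret (6), suppose that data meant for position $\sigma$ is kept near position $\sigma/\beta$ instead. Computation slows by a factor of about $\beta$, but the data can move at rate $B(\sigma/\beta)$. In one second, a schedule can move $\rho(\sigma)\,d\sigma$ samples at every position simultaneously. Repeating these moves one after another at the better positions takes time $I(\beta)$. The index balances the two losses.

## IV. Adaptive Data Offloading Policy

The policy maintains a virtual placement $y$ and maps it linearly to a physical one.

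### A. Spreading Virtual Data

For $c\in(0,S)$, let $\pi_c$ be the probability density on $(0,S]$ proportional to $\min\{\rho(\sigma),\rho(c)\}\,\mathbf 1\{\sigma>c/2\}$. Define a matrix $P$ and weights $d_v$ by
$$P_{v'v}=\frac1{s_v}\int_{J_v}\int_{J_{v'}}\pi_{\sigma/\chi}(\sigma')\,d\sigma'\,d\sigma,\qquad d_v=\frac1{s_v}\int_{J_v}\frac{d\sigma}{B(\sigma/\chi)}.$$
The columns of $P$ sum to one, so $|Py|=|y|$. By (6),
$$\sum_v b_vd_v=\chi. \tag{7}$$

### B. Shedding and Loading

**Algorithm 1.** Start from $y_v^0=Ds_v/S$. In round $r$:

1. *Shed.* Find $u_r>0$ with $\sum_v d_v(y_v^{r-1}-s_vu_r)_+=\chi u_r$. Set $\hat y_v=\min\{y_v^{r-1},s_vu_r\}$.

2. *Load.* For $p\ge0$, define
$$\lambda(p)=\sum_v d_v\hat y_v\big(e^{p/d_v}-1\big),\qquad y_v(p)=\hat y_ve^{p/d_v}+\frac{\lambda(p)\,b_v}{\chi}.$$
Let $p_r$ be the least $p$ with $|y(p)|\le D$ and $g_r(D-|y(p)|)\le\lambda(p)$. Set $\lambda_r=\lambda(p_r)$ and $y^r=y(p_r)$.

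3. *Place.* Use the placement $x^r=Py^r$.

Both scalars are well defined. In Step 1, the left side is continuous and nonincreasing in $u_r$, and positive at zero. All virtual loads therefore stay positive. In Step 2, $|y(p)|$ increases continuously from $|\hat y|\le D$ to $\infty$, and the conditions hold when $|y(p)|=D$. The least $p$ exists because $g_r$ is nondecreasing and left-continuous.

### C. Complexity

The quantities $\chi$, $P$ and $d$ are computed once. Each round needs two monotone scalar searches, with $O(n)$ operations and at most one evaluation of $g_r$ per trial, and one matrix-vector product. The analysis treats the searches as exact.

## V. Competitive Analysis

**Theorem 1.** *Consider any network of Section II, with latency (1) and Assumption 1. Algorithm 1 is $51\chi$-competitive, and*
$$\frac{\min\{\chi,\mu\}}{320}\ \le\ \mathrm{CR}\ \le\ \max\big\{1,\min\{51\chi,\mu\}\big\}.$$
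*The lower bound holds even if the satellite has only two speeds, there is no handover delay, and the input is drawn from a distribution known to the policy.*

*If $w\ge1$ is an integer and $\rho_v\le1/w$ for all $v$, the lower bound also holds, with $640$ in place of $320$, for policies that see $g_{r+1},\dots,g_{r+w}$ in round $r$.*

*Proof.* See Appendix A. ∎

Thus, on each network, either Algorithm 1 or the static placement is optimal up to an absolute constant. Randomization gains at most a constant factor. Likewise, handover patterns are at most a constant factor harder than a satellite that switches between two suitable speeds.

The next statement shows what a large ratio requires.

**Proposition 1.** *Let $\Lambda=S/\min_v s_v$.*

1. *$\chi\le n+1$.*
2. *If $\chi\ge2$, then $\chi\le3+\ln\Lambda/\ln\chi$. Hence $\chi=O(\log\Lambda/\log\log\Lambda)$ as $\Lambda\to\infty$.*
3. *If a fraction $\alpha<1$ of all samples is non-sensitive, then $\mu\le\alpha/(1-\alpha)$.*

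*Proof.* See Appendix C. ∎

For the value $\alpha=0.8$ used in the main experiments of [1], part 3 gives $\mathrm{CR}\le4$ under (1). Large losses occur only when almost all data can move.

## VI. Examples

### A. A Network on Which Every Causal Policy Is Slow

**Theorem 2.** *Let $K\ge2$ and $w\ge1$ be integers. Take one air node with speed $2w$ and link rate $2$. Attach $K$ ground devices to it, with*
$$s_k=2w(4K)^k,\qquad z_k=2^{-k}\qquad(k=1,\dots,K).$$
*If $\tau\le D/(KS)$ and $F\ge KS$, then every policy with at most $w$ rounds of lookahead has competitive ratio at least $K/2560$.*

*Proof.* See Appendix C. ∎

Here $n=K+1$ and $\Lambda\le2(4K)^K$. The example therefore attains both bounds on $\chi$ in Proposition 1, up to constants.

The index does more than count scales. For nodes attached directly to the root with $s_k=2^k$ and $z_k=2^{-k}$, we have $\rho(\sigma)\asymp(1+\sigma)^{-2}$, and $B(\sigma)\asymp(1+\sigma)^{-1}$ for $\sigma\le S/2$. Hence $I(\beta)\asymp1+K/\beta$ for $\beta\ge2$, and $\chi=\Theta(\sqrt K)$.

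### B. A Network on Which Per-Round Optimization Is Slow

Take one air node with speed $1$ and an instantaneous link. Attach $K$ ground devices with $s_k=1$ and $z_k=2^{-k}$. Let $\tau=0$ and $F=(K+1)2^K$.

Greedy choices can depend on constant factors, so here we use the exact latencies of [1, Sec. IV]. On this network they have the following properties.

- No node finishes before its new load divided by its speed. Without transfers, it finishes exactly then.
- A device that holds $x$ and receives $\Delta$ finishes no earlier than $\max\{x,\Delta/z_k\}+\Delta$.
- If all transfers go downward, the preceding bound is exact, and the air node and the satellite finish at their new loads divided by their speeds.

Call a policy *per-round optimal* if it satisfies two conditions:

- **(P1)** It minimizes the latency of the current round.
- **(P2)** A device with load $x$ sends at most $z_kx/(z_k+s_k)$ in one round.

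These are the objective and the search range of the optimizer in [1, Sec. IV-C]. The bound in (P2) is the point beyond which sending more would delay the device itself. The minimum in (P1) may be taken over all transfers, or only over the directions that [1] selects.

**Theorem 3.** *On this network, $\chi\le10$, so Algorithm 1 has a competitive ratio independent of $K$. Every per-round optimal policy has ratio at least $K/132$, however it breaks ties. This holds on a periodic two-speed input, and even against the schedule that keeps all data on the satellite.*

*Proof.* See Appendix C. ∎

The loss has a simple cause. A slow round loads all devices in parallel, but under (P2) they drain on $K$ different time scales, and each in turn becomes the bottleneck.

## VII. Conclusion and Future Directions

For fixed trees with a varying space layer, we determined the optimal competitive ratio of data offloading on every network, up to an absolute constant. The per-round optimizer of [1] can be improved by a factor linear in the number of devices on some networks. On others, every causal policy loses such a factor.

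We have not optimized the constants. It remains open to characterize the ratio when air nodes also vary in speed, when link rates are strongly asymmetric, or when devices have storage limits.

## Appendix

Throughout, $C$ denotes a finite constant that does not depend on the input sequence.

### A. Proof of Theorem 1

The first lemma replaces the tree by one recursion per node.

**Lemma 1.** *Let $x^0,\dots,x^L$ be placements, and let $t_0,\dots,t_L$ satisfy $h(x^k)\le t_k$ for $k\ge0$ and $\|x^k-x^{k-1}\|\le t_k$ for $k\ge1$. Define*
$$e_v^0=s_vt_0,\qquad e_v^k=\min\{s_vt_k,\ e_v^{k-1}+b_vt_k\}.$$
*Then $|x^k|\le|e^k|$ for all $k$.*

The next two lemmas control Algorithm 1.

**Lemma 2.** *For all $\Delta$ and all $y\ge0$, we have $\|P\Delta\|_b\le\sum_vd_v|\Delta_v|$ and $h(Py)\le4\chi\,h(y)$.*

**Lemma 3.** *Algorithm 1 satisfies $\sum_r\lambda_r\le(4\chi+1)\,\mathrm{OPT}+C$.*

**Upper bound.** By the definition of the two steps and by (7),
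$$\sum_vd_v(y_v^{r-1}-\hat y_v)=\chi u_r,\qquad \sum_vd_v(y_v^r-\hat y_v)=2\lambda_r. \tag{8}$$
Since $y^r\ge0$, summing over rounds gives $\sum_r\chi u_r\le2\sum_r\lambda_r+C$.

Because $h(\hat y)\le u_r$, Lemma 2 and (3) give
$$h(x^r)\le4\chi u_r+2\lambda_r,\qquad \|Py^r-Py^{r-1}\|\le\chi u_r+2\lambda_r.$$
The satellite needs time at most $\lambda_r$. Hence $t_r\le\tau+4\chi u_r+2\lambda_r$, apart from the term $\|Py^0-x^0\|$ in the first round. Every schedule pays at least $\tau$ per round, so Lemma 3 yields
$$\mathrm{ALG}\le\mathrm{OPT}+10\sum_r\lambda_r+C\le(40\chi+11)\,\mathrm{OPT}+C.$$
As $\chi>1$, Algorithm 1 is $51\chi$-competitive. The static placement gives the remaining upper bound.

**Lower bound.** Every ratio is at least $1$, so we may assume $\mu>2$. Then $F>S\ge B_0$. Call a round *slow* if $g_r(y)=y/B_0$, and *fast* if $g_r(y)=y/F$.

Let $\sigma_i$, for $i\in\mathbb Z$, be independent with density $\rho/B_0$ on $(0,S]$. Put $m_i=\lceil1/\rho(\sigma_i)\rceil$. The input consists of periods $i=1,\dots,L$, where period $i$ is one slow round followed by $m_i$ fast rounds. Since $m_i\le2/\rho(\sigma_i)$,
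$$\mathbb E\big[m_i\mathbf 1\{\sigma_i\le c\}\big]\le 2c/B_0\qquad(0<c\le S). \tag{9}$$

**Lemma 4.** *Every causal policy has expected latency at least $D/(5B_0)$ in each period.*

**Lemma 5.** *On this input,*
$$\mathbb E[\mathrm{OPT}]\le\frac{LD}{B_0}\Big(\frac{56}{\chi}+\frac8\mu\Big)+C.$$

Take expectations over the input in the definition of competitiveness, and let $L\to\infty$. The two lemmas give $\mathrm{CR}\ge\min\{\chi,\mu\}/320$.

For lookahead, give period $i$ a total of $2m_i$ fast rounds. The hypothesis implies $m_i\ge w$. Hence, up to and including the $m_i$-th fast round, the policy cannot see the end of the period. The proof of Lemma 4 applies unchanged to these rounds. The schedule in the proof of Lemma 5 stays put during the added rounds, which at most doubles its bound. ∎

### B. Proofs of the Lemmas

#### 1) Proof of Lemma 1

We show by induction that $x^k(A_\ell)\le e^k(A_\ell)$ for all $\ell\in[0,1]$. The case $\ell=1$ is the claim, and the case $k=0$ is immediate.

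We can write $e_v^k=s_v\varphi_k(\rho_v)$, where
$$\varphi_0(\ell)=t_0,\qquad \varphi_k(\ell)=\min\{t_k,\ \varphi_{k-1}(\ell)+\ell t_k\}.$$
Each $\varphi_k$ is nondecreasing, and $\varphi_k(1)=t_k$. Therefore, for $k\ge1$, the nodes of $A_\ell$ with $e_v^k<s_vt_k$ form a set $A_{\ell'}$ with $\ell'<1$, possibly empty. By (4) and induction,
$$x^k(A_{\ell'})\le e^{k-1}(A_{\ell'})+b(A_{\ell'})\,t_k=e^k(A_{\ell'}).$$
Every other node of $A_\ell$ has $x_v^k\le s_vt_k=e_v^k$. ∎

#### 2) Proof of Lemma 2

The normalizing constant of $\pi_c$ is $Z_c=c\rho(c)/2+B(c)$. In particular, $\pi_c(\sigma)\le\rho(\sigma)/B(c)$. This gives $P_{v'v}\le b_{v'}d_v$, which proves the first claim.

For $c/2<\sigma\le c$, we have $\pi_c(\sigma)\le2/c\le2/\sigma$. For $\sigma>c$, monotonicity of $\rho$ gives $Z_c\ge\rho(\sigma)(\sigma-c/2)\ge\rho(\sigma)\sigma/2$. In both cases,
$$\pi_c(\sigma)\le\frac2\sigma\,\mathbf 1\{c<2\sigma\}.$$
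It follows that
$$(Py)_{v'}\le h(y)\int_{J_{v'}}\int_0^S\pi_{\sigma/\chi}(\sigma')\,d\sigma\,d\sigma'\le h(y)\int_{J_{v'}}\frac2{\sigma'}\cdot2\chi\sigma'\,d\sigma'=4\chi\,h(y)\,s_{v'}.\qquad∎$$

#### 3) Proof of Lemma 3

Fix any schedule $x^{*r}$ with finite latencies $t_r^*$, and put $t_0^*=h(x^0)$. Let $e^r$ be given by Lemma 1, and set $a^r=2e^r$. Then
$$a_v^r\le2s_vt_r^*,\qquad a_v^r\le a_v^{r-1}+2b_vt_r^*,\qquad |a^r|\ge2|x^{*r}|. \tag{10}$$

For $a\in\mathbb R$ and $y>0$, let $\psi(a,y)=a\ln(a/y)$ if $a>y$, and $\psi(a,y)=0$ otherwise. This function is continuous, nonnegative, nondecreasing in $a$ and nonincreasing in $y$. Moreover,
$$\psi(a+\delta,y+\delta)\le\psi(a,y)\qquad(\delta\ge0). \tag{11}$$
Indeed, for $a>y$, the derivative of the left side in $\delta$ is $\ln\omega+1-\omega\le0$, where $\omega=(a+\delta)/(y+\delta)$.

Define the potential
$$\Phi(a,y)=\min_{\theta\ge0}\Big\{\chi\theta+\sum_vd_v\,\psi(a_v-\theta b_v,\ y_v)\Big\}.$$
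We follow it through the three changes in round $r$.

*The comparison schedule moves.* By (10), increasing $\theta$ by $2t_r^*$ gives
$$\Phi(a^r,y^{r-1})\le\Phi(a^{r-1},y^{r-1})+2\chi t_r^*.$$

*The policy sheds.* Keep $\theta$ fixed. If $y_v^{r-1}>s_vu_r$, then the $\psi$-term of node $v$ increases by at most
$$a_v^r\ln\frac{y_v^{r-1}}{s_vu_r}\le\frac{2t_r^*}{u_r}\big(y_v^{r-1}-s_vu_r\big).$$
The other terms do not change. Multiplying by $d_v$ and using (8), we obtain
$$\Phi(a^r,\hat y)\le\Phi(a^r,y^{r-1})+2\chi t_r^*.$$

*The policy loads.* Loading never increases $\Phi$. We claim that it decreases $\Phi$ by at least $\lambda_r$ whenever $\lambda_r>t_r^*$.

Suppose that $\lambda_r>t_r^*$. For $p<p_r$ close enough to $p_r$, minimality of $p_r$ gives
$$g_r(D-|y(p)|)>\lambda(p)\ge t_r^*\ge g_r(D-|x^{*r}|).$$
Thus $|y(p)|<|x^{*r}|$. By continuity and (10),
$$|a^r|\ge2|y^r|. \tag{12}$$

Let $\theta$ attain $\Phi(a^r,\hat y)$. If $\theta\ge\lambda_r/\chi$, replace it by $\theta-\lambda_r/\chi$. Since $y^r\ge\hat y+\lambda_rb/\chi$, inequality (11) shows that no $\psi$-term increases. The term $\chi\theta$ falls by $\lambda_r$, as claimed.

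If $\theta<\lambda_r/\chi$, replace it by $0$. Put $y'_v=\hat y_ve^{p_r/d_v}$, so that $y_v^r\ge y'_v+\theta b_v$. A node with $a_v^r\le y_v^r$ now contributes zero. A node with $a_v^r>y_v^r$ has $a_v^r-\theta b_v>y'_v$, so by (11),
$$\begin{aligned}
\psi(a_v^r,y_v^r)&\le\psi(a_v^r-\theta b_v,\ y'_v)\\
&=\psi(a_v^r-\theta b_v,\ \hat y_v)-\frac{p_r}{d_v}(a_v^r-\theta b_v).
\end{aligned}$$
Since $\theta b_v\le y_v^r$, the potential falls by at least
$$p_r\sum_v(a_v^r-y_v^r)_+\ge p_r|y^r|\ge p_r\sum_v\hat y_ve^{p_r/d_v}\ge\lambda_r.$$
The first inequality uses (12), and the last uses $e^\omega-1\le\omega e^\omega$. This proves the claim.

In all cases, therefore,
$$\lambda_r+\Phi(a^r,y^r)-\Phi(a^{r-1},y^{r-1})\le(4\chi+1)\,t_r^*.$$
Sum over $r$. The lemma follows because $\Phi\ge0$ and $\Phi(a^0,y^0)$ does not depend on the input. ∎

#### 4) Proof of Lemma 4

Condition on the policy's random bits and on the earlier periods. Reindex so that $x^0$ and $t_0$ are the placement and latency of the slow round. For $k\ge1$, let $x^k$ and $t_k$ be those of the $k$-th fast round if fast rounds were to continue forever.

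Put $m(v)=\lceil1/\rho_v\rceil$. The variable $\sigma_i$ falls in $J_v$ with probability $b_v/B_0$. By causality, the expected latency of the period is
$$E=\sum_v\frac{b_v}{B_0}\sum_{k=0}^{m(v)}t_k.$$

Let $M=\max_v m(v)$. Apply Lemma 1 to the *reversed* sequence $x^M,\dots,x^0$, assigning to $x^k$ the bound $t'_k=t_k+t_{k+1}$. This gives $|x^0|\le|e|$, where for every $v$ and every $k\le M$,
$$e_v\le s_vt'_k+b_v\sum_{j<k}t'_j.$$
For each $v$, choose $k<m(v)$ that minimizes $t'_k$. Since $s_v\le m(v)\,b_v$,
$$e_v\le2b_v\sum_{j<m(v)}t'_j\le4b_v\sum_{k=0}^{m(v)}t_k.$$
Hence $|x^0|\le4B_0E$. The slow round also gives $D-|x^0|\le B_0t_0\le B_0E$. Adding the two inequalities proves the lemma. ∎

#### 5) Proof of Lemma 5

We construct a schedule that depends on all the variables $\sigma_j$, $j\in\mathbb Z$. Each position fills at a constant pace and starts draining early enough to be empty when a long fast stretch arrives.

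**Clearing times.** Say that period $j$ *clears* position $\sigma$ if $\sigma_j\ge\sigma/\chi$. This has probability $q(\sigma)=B(\sigma/\chi)/B_0>0$. Define
$$G_i(\sigma)=\min\{|i-j|:\ j\text{ clears }\sigma\},\qquad N_i(\sigma)=1+\min\{G_{i-1}(\sigma),G_i(\sigma)\}.$$
Since $|G_i-G_{i-1}|\le1$,
$$|N_i-G_i|\le1,\qquad |N_i-G_{i-1}|\le1. \tag{13}$$

Equivalently, $N_i(\sigma)$ is the first $k\ge1$ such that period $i-k$ or period $i+k-1$ clears $\sigma$. It is therefore geometric with success probability $\tilde q=1-(1-q)^2\in[q,2q]$. Put
$$W=\int_0^S\frac{\rho}{\tilde q}\,d\sigma\ge\frac{B_0\chi}2,\qquad \delta=\frac{2D}W\le\frac{4D}{B_0\chi},$$
where the inequalities use (6).

**The stored amount rarely falls short.** Let $M_i=\delta\int_0^S\rho N_i\,d\sigma$, so that $\mathbb E M_i=2D$.

If $\sigma<\sigma'$, every period that clears $\sigma'$ also clears $\sigma$. The pairs $(\sigma_{i-k},\sigma_{i+k-1})$ are i.i.d. in $k$. Thus the first pair that clears $\sigma$, together with the pairs after it, is independent of its index $N_i(\sigma)$. These pairs determine $N_i(\sigma')-N_i(\sigma)$, so
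$$\operatorname{Cov}\big(N_i(\sigma),N_i(\sigma')\big)=\operatorname{Var}N_i(\sigma)\le\tilde q(\sigma)^{-2}.$$
Using $B(\sigma)\le B(\sigma/\chi)\le B_0\,\tilde q(\sigma)$, we get
$$\operatorname{Var}M_i\le2\delta^2\int_0^S\frac{\rho B}{\tilde q^{\,2}}\,d\sigma\le2\delta^2B_0W\le\frac{16D^2}\chi.$$
The shortfall $\xi_i=(D-M_i)_+$ is at most $(2D-M_i)^2/(4D)$. Therefore
$$\mathbb E\,\xi_i\le4D/\chi. \tag{14}$$

**The schedule.** For a bounded measurable function $f$ on $(0,S]$, spread the amount $\delta\rho(\sigma)f(\sigma)\,d\sigma$ uniformly over $(\sigma/2,\sigma]$. Let $(Qf)_v$ be the amount that lands in $J_v$. The resulting density at $\sigma'$ is
$$\delta\int_{\sigma'}^{\min\{2\sigma',S\}}\frac{2\rho(\sigma)f(\sigma)}\sigma\,d\sigma.$$
As $\rho$ is nonincreasing, $\|Qf\|_b\le2\delta\sup|f|$. For $f\ge0$, we also have
$$|Qf|=\delta\int_0^S\rho f\,d\sigma,\qquad h(Qf)\le\delta\int_0^S\frac{2\rho f}\sigma\,d\sigma.$$

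To remove any excess from a vector $x\ge0$, let $\Pi x=(x-\kappa b)_+$, with $\kappa\ge0$ the least value for which $|\Pi x|\le D$. Then $\Pi x\le x$ and $|\Pi x|=\min\{|x|,D\}$. If $\|x-x'\|_b=\varepsilon$, the corresponding values of $\kappa$ differ by at most $\varepsilon$. Hence $\|\Pi x-\Pi x'\|_b\le2\varepsilon$.

In period $i$, use the placement
$$\Pi QN_i+\xi_i\,b/B_0\ \text{ in the slow round},\qquad \Pi QG_i\ \text{ in the fast rounds}.$$
The first placement has total exactly $D$, so the slow satellite holds nothing.

**Its latency.** By (13), each of the two moves in period $i$ has $\|\cdot\|_b$-length at most
$$\nu_i=4\delta+\xi_i/B_0.$$
The only exception is the move from the initial placement, which costs at most $C$. In the fast rounds, the computation time is at most
$$H_i=\delta\int_0^S\frac{2\rho G_i}\sigma\,d\sigma.$$
By (3), it is at most $H_i+\nu_i$ in the slow round. Since $m_i+1\le2m_i$, the period costs at most
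$$2m_iH_i+2\nu_i+m_i(2\tau+D/F). \tag{15}$$

We bound the three expectations in turn. First, $G_i(\sigma)$ vanishes unless $\sigma_i<\sigma/\chi$. In that case, it is the first $k\ge1$ such that period $i-k$ or period $i+k$ clears $\sigma$. This variable is independent of $\sigma_i$ and has mean $1/\tilde q(\sigma)$. By (9),
$$\mathbb E[m_iH_i]\le\delta\int_0^S\frac{2\rho}\sigma\cdot\frac{2\sigma}{\chi B_0\,\tilde q}\,d\sigma=\frac{8D}{\chi B_0}.$$
Second, (14) gives $\mathbb E\,\nu_i\le20D/(\chi B_0)$.

Third, (2) and $F>S$ give $\tau\le D/(S\mu)$ and $D/F\le2D/(S\mu)$. Also $\mathbb E\,m_i\le2S/B_0$ by (9). The last term of (15) thus has mean at most $8D/(\mu B_0)$.

Altogether, (15) has mean at most $(D/B_0)(56/\chi+8/\mu)$. Summing over the periods proves the lemma. ∎

### C. Proofs of Proposition 1 and Theorems 2 and 3

#### 1) Proof of Proposition 1

Let $c$ be the right endpoint of $J_v$. For $\sigma\in J_v$, we have $B(\sigma/\beta)\ge\rho_vc\,(1-1/\beta)$. Since $s_v\le c$, each node contributes at most $\beta/(\beta-1)$ to $I(\beta)$. Hence $\chi\le n\chi/(\chi-1)$, which is part 1.

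For $\beta\ge2$, the first node contributes at most $2$. The rest of $(0,S]$ is covered by at most $\lceil\log_\beta\Lambda\rceil$ intervals of the form $(c,\beta c]$. On such an interval, $B(\sigma/\beta)\ge B(c)$, so it contributes at most $1$. Taking $\beta=\chi$ gives part 2.

Finally, there are $D(1-\alpha)/\alpha$ sensitive samples, and they are processed at total speed at most $S$. Thus $\tau\ge D(1-\alpha)/(\alpha S)$, which gives part 3. ∎

#### 2) Proof of Theorem 2

Each device saturates its own link at a level of at most $1/(16wK)$. At these levels, the air link carries less than $2$. Hence $b_k=z_k$, and the air node receives the rate $2-\sum_kz_k\in(1,2)$. All $\rho_v$ are at most $1/w$, and the order on $(0,S]$ is the air node followed by devices $1,\dots,K$.

Write $J_k=(S_{k-1},S_k]$. The speeds satisfy $S_{k-1}\le S_k/(2K)$. For $\sigma\in(S_k/2,S_k]\subseteq J_k$, it follows that
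$$B(\sigma/K)\le B(S_{k-1})\le2z_k.$$
Device $k$ therefore contributes at least
$$\frac{z_k}{s_k}\cdot\frac{S_k}2\cdot\frac1{2z_k}\ge\frac14$$
to $I(K)$. Hence $\chi\ge\min\{K,I(K)\}\ge K/4$. The hypotheses give $\mu\ge K$, and the lookahead part of Theorem 1 finishes the proof. ∎

#### 3) Proof of Theorem 3

**The index.** Number the air node $0$. Node $j$ occupies $(j,j+1]$ and has $\rho_j=2^{-j}$. For $\sigma\in(j,j+1]$, integrating $\rho$ over $(\frac{j+1}2,\frac{j+2}2]$ gives $B(\sigma/2)\ge\frac12\,2^{-(j+1)/2}$. Thus
$$I(2)\le2\sqrt2\sum_{j\ge0}2^{-j/2}<10,$$
and $\chi\le10$. Theorem 1 and Remark 1 give the claim about Algorithm 1.

**The input.** Each period consists of one round at satellite speed $1$, followed by $F=(K+1)2^K$ rounds at speed $F$. Keeping all data on the satellite costs $2D$ per period, after one initial upload.

Consider a per-round optimal policy, and let $x$ be its placement at the end of some period. We show that this period or the next costs at least $KD/33$.

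**Case 1: $|x|>D/8$.** Some node holds more than $D/(8(K+1))$, so the last round lasts at least that long. Latencies do not increase during the fast rounds, by (P1) and because staying put is always allowed. The period therefore costs at least
$$\frac{FD}{8(K+1)}=\frac{2^KD}8\ge\frac{KD}{33}.$$

**Case 2: $|x|\le D/8$.** Put $b'_k=z_k/(1+z_k)$. Suppose that the next slow round has latency $t$. Then the satellite and the air node each hold at most $t$, and device $k$ holds at most $\min\{t,x_k+b'_kt\}$. Hence
$$D\le2t+\sum_{k=1}^K\min\{t,\ x_k+b'_kt\}. \tag{16}$$

The right side is continuous and strictly increasing in $t$. Let $t^*$ be the value giving equality. Since $\sum_kb'_k\le1$, we have $t^*\ge7D/24>D/4$, which exceeds every current load below the satellite.

The placement that meets all the individual bounds with equality at $t^*$ therefore needs only downward transfers, and its latency is $t^*$. Downward is also the direction that [1] selects, since the satellite is the bottleneck. By (16), this placement is the unique minimizer. After the slow round, device $k$ thus holds at least
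$$b'_kt^*\ge2^{-k}D/6.$$

By (P2), its load shrinks by a factor of at most $1+2^{-k}$ per round. Through the first $2^k$ fast rounds, it therefore holds at least $2^{-k}D/(6e)$. Fast rounds $2^{k-1}+1,\dots,2^k$ then cost at least $D/(12e)$ in total. These ranges are disjoint for $k=1,\dots,K$, so the period costs at least $KD/(12e)\ge KD/33$.

Every two consecutive periods thus cost the policy at least $KD/33$, against $4D$ for the comparison schedule. The ratio is at least $K/132$. ∎

## References

[1] D.-J. Han, W. Fang, S. Hosseinalipour, M. Chiang, and C. G. Brinton, "Orchestrating federated learning in space-air-ground integrated networks: Adaptive data offloading and seamless handover," arXiv:2408.09522, 2024.

[2] D.-J. Han, S. Hosseinalipour, D. J. Love, M. Chiang, and C. G. Brinton, "Cooperative federated learning over ground-to-satellite integrated networks: Joint local computation and data offloading," *IEEE J. Sel. Areas Commun.*, 2024.

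[3] K. Wang and C. W. Tan, "Hierarchical asynchronous federated learning over space-air-ground integrated networks," arXiv:2611.01025, 2026.

[4] H. Wu, K. W. Chew, Y. Han, H. Li, and J. Wang, "SatDL: Jointly optimizing data redistribution and training for satellite-based distributed learning," arXiv:2608.24516, 2026.

[5] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[7] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[8] C. J. Argue, A. Gupta, and G. Guruganesh, "Dimension-free bounds for chasing convex functions," in *Proc. COLT*, 2020.

[9] N. Chen, G. Goel, and A. Wierman, "Smoothed online convex optimization in high dimensions via online balanced descent," in *Proc. COLT*, 2018.

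[10] S. Bubeck and Y. Rabani, "Parametrized metrical task systems," arXiv:1904.03874, 2019.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[12] A. Meyerson, "The parking permit problem," in *Proc. FOCS*, 2005.

[13] S. Albers and J. Quedenfeld, "Algorithms for energy conservation in heterogeneous data centers," arXiv:2107.14672, 2021.

[14] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein, "A 2-competitive algorithm for online convex optimization with switching costs," in *Proc. APPROX*, 2015.

[15] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[16] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, 1974.
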